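# Mixed Nash-Stackelberg Equilibria in Linear Multidivisional Multilevel Programming and the Analytical Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear multidivisional multilevel programming problem need not have a pure Nash-Stackelberg equilibrium, so it is natural to let simultaneous decision makers randomize. This paper determines the consequences for rational problems with two divisions at Level two and one division at every other level. Decisions above the bottom level range over a box, the bottom response is unique, and other ties are resolved optimistically.

With $L\ge4$ levels, a function into $[0,1]$ is the optimal value function of such a problem if and only if its hypograph is in the class $\Sigma^1_{L-3}$ of the analytical hierarchy. The threshold problem is $\Sigma^1_{L-3}$-complete. With $L$ unrestricted, existence of a solution is equivalent to truth in second-order arithmetic. One six-level problem has a solution if and only if there is a nonconstructible real number. With two levels, the sets of equilibrium strategies, conditioned on a subinterval, are exactly the effectively closed sets of measures that contain a nonempty connected effectively closed subset.

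**Keywords:** multilevel optimization, game theory, mixed strategies, equilibrium solutions, computability, analytical hierarchy

## 1 Introduction

In many organizations some decisions are made in sequence and others at the same time. Yang and Bialas [22] model this by placing decision makers, called *divisions*, on $L$ levels. The levels move from the top down, and the divisions within a level play a Nash game. In the linear case all objectives are linear and all decisions are constrained by one polytope. Yang and Bialas ask whether equilibrium solutions exist, how they are characterized, and how they can be found.

With one division at each level, much is known. The optimal value functions are piecewise linear, and deciding whether the top division can reach a given value is $\Sigma^p_{L-1}$-complete (see Jeroslow [11] and Sugishita and Carvalho [20]). With several leaders, pure equilibria may fail to exist (see Pang and Fukushima [15], and Section 2). Carvalho *et al.* [3] therefore admit mixed strategies. They give finite algorithms when each leader has its own followers.

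This paper treats two randomizing divisions with a *common* follower, placed beneath a chain of single divisions. It answers the three questions for the regular problems of Section 3, with optimistic tie-breaking.

- **Characterization.** For $L\ge4$, the $[0,1]$-valued optimal value functions are exactly those with $\Sigma^1_{L-3}$ hypograph (Theorem 4). For $L=2$, the sets of equilibrium strategies are characterized up to conditioning on a subinterval (Theorem 7).
- **Computation.** For $L\ge4$, the threshold problem is $\Sigma^1_{L-3}$-complete (Theorem 5). Thus one randomizing level replaces the polynomial hierarchy by the analytical hierarchy.
- **Existence.** The existence problem is classified for every $L$ (Theorem 5). With six levels, and not with fewer, the answer can be changed by set-theoretic forcing (Corollary 1).

Set-theoretic questions about value functions have arisen before for problems with arbitrary Borel data (see Blackwell *et al.* [1] and Prikry and Sudderth [17]). Here the data are finitely many rational linear inequalities and objectives.

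Continuous games with prescribed optimal strategies go back to Glicksberg and Gross [9]. Universality theorems for finite games are due to Datta [5] and Vigeral and Viossat [21], among others. Kroupa and Majer [12] studied piecewise linear games and conjectured, for McNaughton payoffs, that finite supports suffice. The condition in Theorem 7 is the one found by Miller [13] for fixed point sets of computable maps of a finite-dimensional cube (see also Brattka *et al.* [2]).

## 2 Example one

Two divisions at Level two choose $x,y\in[0,1]$. The division at Level one then minimizes $z$ subject to
$$x-y\le z,\qquad y-x\le z,\qquad z\le1,$$
so that $z=|x-y|$. The division controlling $x$ maximizes $z$, and the division controlling $y$ minimizes it.

In a pure equilibrium the second division would choose $y=x$, and the first would then gain by moving. Hence there is no pure equilibrium.

Each level has at most one equilibrium response, as Assumption 1 of [22] requires. The existence claim in Theorem 6 of [22] therefore fails as stated. Its proof needs convex sets of best responses, whereas the best responses to $y=1/2$ are $0$ and $1$.

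A mixed equilibrium does exist. Take $y=1/2$, and let $x$ be $0$ or $1$ with equal probability.

## 3 A Definition of the Problem

### 3.1 Notation

Level one controls the vector $z$. The two divisions at Level two control $x$ and $y$. For $3\le k\le L$, the single division at Level $k$ controls $p^k$ and maximizes a linear form $c^k$. A parameter $q\in[0,1]^d$ is fixed in advance, and $d=0$ is allowed. Write
$$\pi=(p^3,\dots,p^L,q),\qquad w=(z,x,y,\pi).$$
All divisions have rational linear objectives, and $w$ must lie in a nonempty rational polytope $S$.

**Definition 1** *The problem is* **regular** *if the projection of $S$ that omits $z$ is a box $X\times Y\times B$, and the linear program of Level one has a unique solution $z(x,y,\pi)$ at each point of this box.*

The first condition makes independent randomization feasible. Regularity is decidable by quantifier elimination.

A function is called *PL* if it is continuous and piecewise linear, with finitely many pieces and rational data. The function $z(x,y,\pi)$ is PL.

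### 3.2 The problem for all levels

Given $\pi$, the divisions at Level two play a game on $X\times Y$ with PL payoffs. It has a mixed equilibrium by the theorem of Glicksberg [8]. Since all objectives are linear, only the expected decision matters to higher levels. Define
$$S^3=\Big\{\Big(\int (z(x,y,\pi),x,y)\,d\sigma_1(x)\,d\sigma_2(y),\ \pi\Big):(\sigma_1,\sigma_2)\text{ is an equilibrium given }\pi\Big\}\subseteq S.$$

A division that is alone at its level gains nothing by randomizing. For $3\le k\le L$, the response operator of [22] gives
$$S^{k+1}=\{w\in S^k: c^kw\ge c^kw'\text{ for all }w'\in S^k\text{ with the same }(p^{k+1},\dots,p^L,q)\}.\tag{1}$$
The points of $S^{L+1}$ are the **solutions**. For $L\ge3$, the **optimal value function** is
$$V(q)=\sup\{c^Lw: w\in S^L\text{ has parameter }q\}.$$

Uniqueness of responses is not assumed above Level one. Formula (1) then expresses the usual optimistic convention, as in [11, 20].

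### 3.3 Definability

Let $\mathcal M(X)$ be the space of nonnegative Borel measures of mass at most one on a rational box $X$, with the weak topology. Let $\mathcal P(X)$ be the subspace of probability measures. The argument is omitted when $X=[0,1]$. The mass of $\mu$ is written $\|\mu\|$, and the same symbol denotes total variation for signed measures.

The spaces used below are finite products of these spaces, rational boxes and Hilbert cubes. A *basic open set* is given by finitely many strict rational linear inequalities in coordinates and in integrals of PL functions. A recursively enumerable (r.e.) union of basic open sets is *effectively open*, and its complement is *effectively closed*. A map is *computable* if preimages of basic open sets are uniformly effectively open.

These spaces are computably compact. The following standard facts therefore hold, uniformly in the programs describing the data (see [7, 16]).

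- **(F1)** Emptiness of an effectively closed set is semidecidable.
- **(F2)** Computable images and preimages of effectively closed sets are effectively closed.
- **(F3)** The maximum of a computable function over one factor is computable. A map is computable if and only if its graph is effectively closed.

A subset of a box is $\Pi^0_2$ if it is the intersection of a uniformly effectively open sequence. It is $\Sigma^1_1$ if it is the projection of a $\Pi^0_2$ set along one coordinate in $[0,1]$. The complements of $\Sigma^1_m$ sets are $\Pi^1_m$, and projections of these are $\Sigma^1_{m+1}$.

These are the usual lightface analytical classes, since Baire space is computably homeomorphic to the irrationals in $[0,1]$. They are closed under finite unions and intersections, computable substitution and number quantifiers. Each $\Sigma^1_m$ is also closed under existential real quantifiers (see Moschovakis [14]). Completeness refers to computable many-one reductions.

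## 4 Equilibrium Response Sets at Level Two

This section supplies the construction used in Sections 5 and 6. Every step is effective.

### 4.1 From games to polytopes

In a *block game*, each of two players chooses from a finite union of rational compact intervals, called *blocks*. Blocks may be single points and are placed at distance at least one from each other. The payoffs $u_1,u_2$ are PL functions of the two choices and a parameter $\pi\in B$.

**Lemma 1** *Given a block game and PL functions $f_1,\dots,f_e$ on its domain, one can construct the two lowest levels of a regular problem, with scalar $x$ and $y$, that have the same mixed equilibria for every $\pi$. On the blocks, each $f_j$ equals a linear form in $z(x,y,\pi)$. Level one needs $e+3$ variables, or $e+2$ if the game is zero-sum.*

PROOF. Let $J_a$ and $I_b$ be the blocks of the two players. Let $x_a$ and $y_b$ be the points of these blocks nearest to $x$ and $y$. Suppress $\pi$. Extend a PL function $u$ with $|u|<\Lambda$ to the convex hulls of the strategy sets by
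$$\hat u(x,y)=\max_a\min_b\big[u(x_a,y_b)-4\Lambda|x-x_a|+4\Lambda|y-y_b|\big].$$
This function is PL and agrees with $u$ on the blocks.

Every block other than a nearest one is at distance at least $1/2$. Hence moving $x$ from a gap to a nearest block strictly increases $\hat u$, and moving $y$ in this way strictly decreases it. Apply this to $u_1$ and to $-u_2$. All new strategies are strictly dominated, so the equilibria are unchanged. Extend the $f_j$ by the same formula.

Let $v_1,\dots,v_n$ list the extended functions, omitting $u_2$ in the zero-sum case. Choose rational affine functions $h_i$ whose zero sets contain all boundaries between their pieces. Put
$$\varphi_0=\kappa'-\kappa\sum_i|h_i|,\qquad \varphi_j=\varphi_0+v_j.$$
For large $\kappa$, each $\varphi_j$ is concave across every boundary, and hence concave. For large $\kappa'$, it is also positive. The constraints $0\le z_j\le\varphi_j(x,y,\pi)$ then define a rational polytope.

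Let Level one maximize $\sum_jz_j$. Its unique response satisfies $z_j-z_0=v_j$. ■

### 4.2 Linear systems of measures

The *potential* of a finite signed measure $\nu$ on $[0,1]$ is
$$G_\nu(t)=\int(t-s)_+\,d\nu(s).$$
It vanishes for $t\le0$, and its distributional second derivative is $\nu$. Its values on $[0,3/2]$ therefore determine $\nu$.

Let $\mu_1,\dots,\mu_N$ be unknown finite nonnegative measures on $[0,1]$. A *term* is a rational linear combination of point masses at rational points and of images $T_*\mu_i$, where $T:[0,1]\to[0,1]$ is rational and affine.

A *system* is a finite list of conditions of the form "$G_\nu\ge0$ on $[0,2]$", where $\nu$ is a term. Two conditions express the equation $\nu=0$. With a slack unknown, a system can also express the inequality of measures $\nu\ge0$.

**Definition 2** *A system* **represents** *a set $C$ of $r$-tuples of measures, with integer bound $H\ge1$, if*

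- *every solution has $(\mu_1,\dots,\mu_r)\in C$, and*
- *every point of $C$ extends to a solution whose other unknowns have total mass at most $H$.*

Let $P_1=2,P_2=3,\dots$ be the primes. For $n\in\mathbb N^k$, put $t(n)=\prod_iP_i^{-n_i}$. These numbers are distinct. An array $A:\mathbb N^k\to\mathbb R$ of polynomial growth is encoded by the finite signed measure
$$[A]=\sum_n t(n)A(n)\,\delta_{t(n)}.$$

**Lemma 2** *If $\mathcal A\subseteq([0,1]^{\mathbb N^2})^r$ is convex and effectively closed, then $\{([a_1],\dots,[a_r]):a\in\mathcal A\}$ is represented by a system.*

PROOF. Arrays on $\mathbb N^k$ will be used, with $k$ chosen below. Let $D_i\nu$ be $1/P_i$ times the image of $\nu$ under $s\mapsto s/P_i$. On encoded arrays, $D_i$ shifts by one step in direction $i$ and fills the face $n_i=0$ with zeros. Its total variation norm is at most $1/2$, so $I-D_i$ is invertible on all finite signed measures.

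*Polynomial arrays.* For positive integers $\alpha_i$, the equation $\prod_i(I-D_i)^{\alpha_i}\rho=\delta_1$ has the unique solution
$$\rho=\Big[\prod_i\binom{n_i+\alpha_i-1}{\alpha_i-1}\Big].$$
These arrays span the polynomials. Thus $[Q]$ is available as a term for any rational polynomial $Q$.

*Unknown arrays.* The inequalities $0\le\nu\le[1]$ say exactly that $\nu=[A]$ for an array with entries in $[0,1]$. Such an array is independent of $n_i$ if and only if
$$0\le(I-D_i)[A]\le(I-D_i)[1].$$

*Conditional inequalities.* Let $\lambda=\kappa_0+\sum_s\kappa_sA_s$, where the $\kappa_s$ are rational and the unknown arrays depend only on $n_1,\dots,n_6$. Let $R\subseteq\mathbb N^6$ be r.e.

By the Davis-Putnam-Robinson-Matiyasevich theorem [6], one can compute an integer polynomial $Q$ whose zeros in $\mathbb N^k$ project exactly onto $R$, for some $k$. Since $Q^2\ge1$ away from its zeros, the inequality
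$$[\lambda]+\Big(\sum_{s\ge0}|\kappa_s|\Big)[Q^2]\ge0$$
says exactly that $\lambda\ge0$ on $R$. Only finitely many sets $R$ will occur, so one $k$ serves for all.

*The set $\mathcal A$.* By (F1), the rational affine functions $\ell$ of finitely many entries that are positive on $\mathcal A$ form an r.e. family. By compactness and separation, $\mathcal A$ is defined by the corresponding inequalities $\ell\ge0$.

An *expression* is $0$, $1$, an entry $a_s(i,j)$, or the formal mean of two expressions. Number the expressions computably. Each inequality $\ell\ge0$ is equivalent to a comparison $e\ge e'$ of expressions. To see this, clear denominators, move negative terms across, and pad both sides with zeros until they have the same number $2^h$ of summands.

Introduce arrays $A_s(n_1,n_2)$ for $s\le r$, and arrays $B_j(n_{j+2})$ for $j=1,\dots,4$. Impose the following conditional equations and inequalities.

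1. $B_j=B_1$ where $n_{j+2}=n_3$. The four arrays are then copies of one sequence.
2. $B_1=0$, $B_1=1$ or $B_1=A_s$ where $n_3$ is the number of the expression $0$, $1$ or $a_s(n_1,n_2)$, respectively.
3. $B_1+B_2\ge B_3+B_4$ where $(n_3,\dots,n_6)$ numbers a quadruple in the following r.e. list. The list contains $(e,e,e',e'')$ and $(e',e'',e,e)$ whenever $e$ is the mean of $e'$ and $e''$. It also contains $(e,e,e',e')$ for each required comparison $e\ge e'$.

By induction on expressions, the common sequence must give the value of every expression at $(A_1,\dots,A_r)$. Hence the conditions can be met exactly when this tuple is in $\mathcal A$.

The required measures are $\prod_{i\ge3}(I-D_i)[A_s]$. All unknowns, including slacks, are dominated by known encoded polynomials. Their masses give $H$. ■

**Theorem 1** *Every convex effectively closed set $C\subseteq\mathcal M^r$ is represented by a system. The system and its bound can be computed from a description of $C$.*

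PROOF. The idea is to repeat each measure at all dyadic scales and compare the copies with an encoded array. Let $T(s)=(3+s)/4$, and define $\tilde\mu$ by
$$(I-D_1)\tilde\mu=\tfrac12T_*\mu.\tag{2}$$
For $\mu\in\mathcal M$, the measure $\tilde\mu$ has no mass at $0$ and has mass at most $2^{-n-1}$ on $I_n=(2^{-n-1},2^{-n}]$. For every finite $\mu$, equation (2) gives
$$G_{\tilde\mu}(t)=4G_{\tilde\mu}(t/2)\qquad(0\le t\le3/2).\tag{3}$$

Call the numbers $2^{-i}3^{-j}$, for $i,j\in\mathbb N$, *nodes*. Let $\gamma_n2^{-n}$ be the largest gap between consecutive nodes in the closure of $I_n$. The rational sequence $\gamma_n$ is computable. It is nonincreasing, because half of a node is a node. It tends to zero, because $\log_23$ is irrational.

Put
$$\eta=\sum_{n\ge0}\gamma_n2^{-n-2}\delta_{2^{-n-2}}.$$
This measure encodes a computable array, so Lemma 2 represents $\{\eta\}$. Its potential is at least $\gamma_n4^{-n}/16$ for $t>2^{-n-1}$. For $t\in I_n$ with $n\ge1$, it is at most $\gamma_{n-1}4^{-n}$. In particular, $G_\eta(t)=o(t^2)$ as $t\downarrow0$.

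For $\mu\in\mathcal M$, move each point of $\tilde\mu$ up to the nearest node. A node $t\in I_n$ receives mass at most $2^{-n-1}<t$. The result is therefore $[a]$ for an array with entries in $[0,1]$.

The potential changes by at most $\gamma_n4^{-n}$ on $I_n$, since only mass in $(0,2^{-n}]$ contributes there. It changes by at most $\gamma_0$ on $[1,2]$. Thus
$$|G_{[a]}-G_{\tilde\mu}|\le16G_\eta\quad\text{on }[0,2].\tag{4}$$

Let $\mathcal A$ consist of the tuples of arrays that satisfy (4), componentwise, with some point of $C$. This set is convex, and it is effectively closed by (F2) and (F3). Take the systems of Lemma 2 for $\mathcal A$ and $\eta$, and add (2) and (4) for unknowns $\mu_1,\dots,\mu_r$. Rounding shows that each point of $C$ extends to a solution, with a known mass bound.

Conversely, take any solution. Its arrays also satisfy (4) with some $(\mu_1',\dots,\mu_r')\in C$. Hence $\Delta=G_{\tilde\mu_i}-G_{\tilde\mu_i'}$ is $o(t^2)$. By (3),
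$$\Delta(t)=4^n\Delta(2^{-n}t)\longrightarrow0\qquad(0\le t\le3/2).$$
Therefore $\tilde\mu_i=\tilde\mu_i'$, and (2) gives $\mu_i=\mu_i'$. ■

### 4.3 Prescribed responses

**Theorem 2** *Let $R\subseteq[0,1]^n\times[0,1]^e$ be effectively closed, with a nonempty convex fiber $R(\pi)$ over each $\pi\in[0,1]^n$. One can construct the two lowest levels of a regular problem, and $e$ linear forms, such that the forms map the part of $S^3$ over $\pi$ onto $R(\pi)$. Level two is zero-sum with scalar decisions, and Level one has $e+2$ variables.*

PROOF. To a probability measure $\rho$ on $R$, associate the tuple
$$(\rho_1,\dots,\rho_n,\ \bar v_1\delta_0,\dots,\bar v_e\delta_0).$$
Here the $\rho_i$ are its first $n$ marginals, and $\bar v$ is the mean of its last $e$ coordinates. These tuples form a convex set $C$. It is effectively closed by (F2), since $\rho(R)=1$ says that an r.e. family of PL functions has integral zero.

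Represent $C$ by a system with bound $H$, and put $W=H+n+e$. Player 1 has one copy of $[0,1]$ for each unknown, and one idle point. A strategy $\sigma_1$ assigns to the unknown $\mu_i$ the restriction of $W\sigma_1$ to block $i$.

Player 2 has one copy of $[0,2]$ for each condition $G_\nu\ge0$. When $t$ is chosen in that block, player 1 receives $G_\nu(t)$ from player 2. Player 2 also has one point at which player 1 receives
$$-\sum_{i\le n}\int|s-\pi_i|\,d\mu_i(s).$$
These payoffs are affine in $\sigma_1$. Their values at point masses define a zero-sum block game.

The choice $t=0$ shows that the value is at most zero. Player 1 guarantees zero exactly when the system holds and $\mu_i=\delta_{\pi_i}$ for all $i\le n$. Each $v\in R(\pi)$ gives such a strategy, through $\rho=\delta_{(\pi,v)}$. So the value is zero, and these are the equilibrium strategies of player 1.

For any such strategy, an associated measure $\rho$ is concentrated on $\{\pi\}\times R(\pi)$. Hence $\bar v\in R(\pi)$ by convexity. Finally, $\bar v_j$ is the expectation of $W$ times the indicator of block $n+j$. Apply Lemma 1. ■

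## 5 Equilibrium Solutions for Three or More Levels

### 5.1 Properties of the response sets

**Lemma 3** *In a regular problem, $S^3$ is effectively closed, $S^4$ is $\Pi^0_2$, and $S^k$ is $\Pi^1_{k-4}$ for $k\ge5$, uniformly in the data.*

PROOF. The *regret* of a profile is the largest gain available from a unilateral deviation. It is a computable function of $(\sigma_1,\sigma_2,\pi)$, and $S^3$ is a computable image of its zero set.

For each $n$, consider the points $w$ that Level three can improve by at least $1/n$ within $S^3$. They form an effectively closed set by (F2). Removing all these sets from $S^3$ leaves $S^4$, which is therefore $\Pi^0_2$.

Each further application of (1) adds one universal real quantifier, in front of a formula in which membership in $S^k$ is negated. ■

### 5.2 One real quantifier for each level

**Theorem 3** *Let $m\ge1$ and $L=m+3$. Let $A\subseteq[0,1]^d\times[0,1]$ be a $\Sigma^1_m$ set whose fibers $A(q)$ all contain $0$. From a description of $A$, one can compute a regular $L$-level problem with $L+6$ decision variables and the following properties.*

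*(a) Every level below the top has a response to every decision of the levels above it.*

*(b) The set $W(q)$ of values of $c^L$ on the part of $S^L$ over $q$ satisfies*
$$A(q)\subseteq W(q)\subseteq\bigcup_{r\in A(q)}[0,r].$$

*In particular, $V(q)=\sup A(q)$, and a solution exists at $q$ if and only if $A(q)$ has a largest element.*

PROOF. For a set $\Gamma$ of points $(s_1,\dots,s_m,q,r)$ of the unit cube, let $b_0$ be its indicator, and define
$$b_j=\max_{s_j}b_{j-1}\quad(j\text{ odd}),\qquad b_j=\min_{s_j}b_{j-1}\quad(j\text{ even}).$$
By the definition of $\Sigma^1_m$, there is a $\Pi^0_2$ set $\Gamma$ such that the indicator of $A$ is $b_m$ for odd $m$, and $1-b_m$ for even $m$.

Write $\Gamma=\bigcap_{n\ge1}U_n$, with $U_n$ uniformly effectively open, and put
$$g=1-\sum_{n\ge1}2^{-n}\mathbf 1_{U_n}.$$
Then $g\ge0$, and $g$ vanishes exactly on $\Gamma$. The sets $\{g<t\}$, for rational $t$, are uniformly effectively open.

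Apply Theorem 2 to the fibers
$$R(\pi)=\{(a,b,c):\ 0\le b\le1,\ \ 0\le a\le(1-b)g,\ \ c=rb^*\},$$
where $b^*=b$ for odd $m$ and $b^*=1-b$ for even $m$. The numbers $g$ and $r$ are fixed by $\pi$, so each fiber is a triangle or a segment. The set $R$ is effectively closed, since $a>(1-b)g$ holds exactly when $g<t$ and $a>(1-b)t$ for some rational $t$.

Denote the three resulting linear forms by $a,b,c$. Assign the upper levels as follows.

| Level | Controls | Maximizes |
|---|---|---|
| $3$ | a dummy variable | $a$ |
| $j+3$, for $1\le j<m$ | $s_j$ | $b$ for odd $j$, and $-b$ for even $j$ |
| $m+3$ | $s_m$ and $r$ | $c$ |

The number of decision variables is $5+2+1+m+1=L+6$.

If $g>0$, maximizing $a$ forces $b=0$. If $g=0$, Level three is indifferent, and every $b\in[0,1]$ survives. Thus $S^4$ has points over every $\pi$. The possible values of $b$ are $[0,1]$ on $\Gamma$ and $\{0\}$ elsewhere. For $m=1$, this proves the theorem.

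Let $m\ge2$. Level four attains $b=1$ if some $s_1$ leads into $\Gamma$, and attains $b=0$ otherwise. By induction on $j<m$, the set $S^{j+4}$ has points over every higher decision, and all of them satisfy $b=b_j$. The optima are attained because only the values $0$ and $1$ occur.

On $S^L$, therefore, $b=b_{m-1}$ and $c\in\{0,r\}$. Some $s_m$ gives $b^*=1$ exactly when $r\in A(q)$. Hence $W(q)=A(q)$. ■

### 5.3 Optimal values and existence of solutions

**Theorem 4** *Let $L\ge3$. A function $V:[0,1]^d\to[0,1]$ is the optimal value function of a regular $L$-level problem if and only if its hypograph*
$$\{(q,r):0\le r\le V(q)\}$$
*is effectively closed when $L=3$, or is $\Sigma^1_{L-3}$ when $L\ge4$.*

PROOF. For $L=3$, the supremum is attained by compactness. The hypograph is then a projection of an effectively closed set. For the converse, apply Theorem 2 to the fibers $[0,V(q)]$.

For $L\ge4$, the inequality $r\le V(q)$ says that for every $n$ there is a point $w\in S^L$ over $q$ with $c^Lw>r-1/n$. By Lemma 3, this condition is $\Sigma^1_{L-3}$. For the converse, apply Theorem 3 to the hypograph. ■

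For example, the indicator of any $\Sigma^1_1$ set is a four-level optimal value function. Such a function need not be Borel.

For the rest of the paper, let $d=0$. For $L\le3$ a solution always exists, since $S^3$ is nonempty and compact. Fix a $\Sigma^1_m$-complete set $\Omega_m\subseteq\mathbb N$. Let $\Sigma^1_m(\Omega_m)$ be the class of sets of integers defined by $\Sigma^1_m$ formulas with $\Omega_m$ as a set parameter.

**Theorem 5** *Let $L\ge4$ and $m=L-3$. The following hold for regular $L$-level problems.*

*(a) Deciding whether $V$ is at least a given rational number is $\Sigma^1_m$-complete. It remains hard for problems that have a solution and satisfy $V\in\{0,1\}$.*

*(b) Deciding whether a solution exists is $\Sigma^1_m(\Omega_m)$-complete.*

*(c) When $L$ is part of the input, both questions are many-one equivalent to truth in second-order arithmetic.*

PROOF. (a) Membership was shown in the proof of Theorem 4. Given a $\Sigma^1_m$ sentence $\phi$, apply Theorem 3 to $A=\{r:r=0\text{ or }\phi\}$. A solution exists, and $V$ is the truth value of $\phi$.

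(b) The set $W=c^L(S^L)$ is $\Sigma^1_m$. So is the set $Q$ of rationals that are smaller than some element of $W$. Thus $Q$ reduces to $\Omega_m$, uniformly in the problem. A solution exists exactly when some $v\in W$ exceeds every element of $Q$. This condition is $\Sigma^1_m(\Omega_m)$.

Conversely, let $\phi(Z)$ be a $\Sigma^1_m$ formula about a set $Z\subseteq\mathbb N$. The set
$$A=\Big\{\sum_{n\in Z}3^{-n-1}:\ Z\subseteq\Omega_m,\text{ and }Z\text{ is finite or }\phi(Z)\text{ holds}\Big\}$$
is $\Sigma^1_m$ and contains $0$. Its supremum is $\sum_{n\in\Omega_m}3^{-n-1}$. Only $Z=\Omega_m$ can attain this value, and $\Omega_m$ is infinite. The problem of Theorem 3 therefore has a solution if and only if $\phi(\Omega_m)$ holds.

(c) Every sentence of second-order arithmetic can be put effectively into $\Sigma^1_m$ form for some $m$. All the translations above are uniform in $m$. ■

By (a), no algorithm approximates $V$ to within $1/3$, even when a solution is known to exist.

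Ties are essential to these results. Suppose that every level has at most one response to each higher decision. By (F3), $S^3$ is then the graph of a computable map. If $S^k$ is such a graph, then $S^{k+1}$ is effectively closed with one-point fibers, so it is such a graph too. In this case a solution exists and its expected decision is computable.

### 5.4 Example two

**Corollary 1** *There is a regular six-level problem in twelve variables for which ZFC proves that a solution exists if and only if there is a nonconstructible real number. If ZFC is consistent, it neither proves nor refutes that this problem has a solution. For a regular problem with at most five levels, forcing cannot change whether a solution exists.*

PROOF. The set-theoretic facts used here are in Jech [10]. The constructible reals form a $\Sigma^1_2$ set. The existence of a nonconstructible real is therefore expressed by a $\Sigma^1_3$ sentence $\phi$.

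Apply Theorem 3 to $A=\{r\in[0,1]:r<1\text{ or }\phi\}$. The construction is an algorithm, and its correctness was proved in ZFC. The sentence $\phi$ is false in the constructible universe and true after a Cohen real is added.

Shoenfield's theorem states that $\Sigma^1_2$ formulas, with parameters from the ground model, keep their truth values in forcing extensions. For $m\le2$, the set $\Omega_m$ is therefore unchanged by forcing, and so is every $\Sigma^1_m$ statement about it. The last claim follows from the proof of Theorem 5(b). ■

## 6 Equilibrium Solutions for Two Levels

With two levels, equilibria always exist, and the remaining question is which sets they form. The payoffs are no longer required to be zero-sum.

### 6.1 A necessary condition

A *cell* is a set of strategies, or of strategy profiles, defined by finitely many weak rational linear inequalities in integrals of PL functions. Cells are compact and convex.

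Linear programming decides whether a cell is empty, and otherwise finds a finitely supported rational point in it. Indeed, all mass can be moved to the vertices of a common triangulation without changing the integrals. Consequently, the connected components of a finite union of cells can be computed.

The next proof adapts the index argument of Miller [13]. It uses these facts about bimatrix games of a fixed size (see Shapley [19] and Ritzberger [18]).

- Nondegenerate games form an open dense set. Each has an odd number of equilibria, which vary continuously under small perturbations.
- Suppose that two nondegenerate games are joined by a path of games with no equilibrium on the boundary of an open set $U$. Then their numbers of equilibria in $U$ have the same parity.

**Theorem 6** *The set $E$ of mixed equilibria of a regular two-level problem is effectively closed and contains a nonempty connected effectively closed subset.*

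PROOF. The set $E$ is the zero set of the regret. Let $E_j$ be the complement of the first $j$ basic open sets enumerated for the complement of $E$. Each $E_j$ is a finite union of cells.

The $n$-th grid divides every side of $X$ and $Y$ into $2^n$ equal parts. An *$n$-model* is a bimatrix game on finite subsets of $X$ and $Y$ that contain these grids, with payoffs differing by less than $2^{-n}$ from
$$u_1(x,y)-\alpha_1(x)\quad\text{and}\quad u_2(x,y)-\alpha_2(y).$$
Here $u_1,u_2$ are the true payoffs, and $\alpha_1,\alpha_2$ are any nonnegative penalties that vanish on the grids.

The $n$-models on fixed strategy sets form an open convex set. Every $(n+1)$-model is an $n$-model. Since the $u_i$ are Lipschitz, an equilibrium of an $n$-model has true regret at most $\kappa2^{-n}$, for a known constant $\kappa$.

Fix $j$. By slightly relaxing the inequalities of the cells, compute disjoint open neighborhoods $U_K$ of the components $K$ of $E_j$. By compactness and (F1), find $n$ such that their union contains all profiles with regret at most $\kappa2^{-n}$. Call $K$ *odd* if a nondegenerate $n$-model has an odd number of equilibria in $U_K$.

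This does not depend on the model. Two models can be enlarged to common strategy sets by adding heavily penalized, and hence strictly dominated, strategies. A small perturbation then makes both nondegenerate without changing the counts. Along the segment joining them, no equilibrium meets the boundary of $U_K$.

Passing to larger $n$ shows that oddness is also independent of $n$ and of the neighborhoods. It can be computed from any nondegenerate rational $n$-model.

The whole space $E_0$ is odd. Choosing nested neighborhoods shows that every odd component of $E_j$ contains an odd component of $E_{j+1}$. One can therefore compute a decreasing sequence of components. Its intersection is a nonempty connected effectively closed subset of $E$. ■

### 6.2 Sufficiency of the condition

For a finite list $f=(f_1,\dots,f_k)$ of PL functions on $[0,1]$, put
$$N_f(\mu)=\sum_i\Big(\int f_i\,d\mu\Big)_+.$$

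**Lemma 4** *Let $C\subseteq\mathcal P$ be effectively closed and contain a nonempty connected effectively closed set $K$. Then there are a map $\Phi:\mathcal P\setminus C\to\mathcal P$ and a computable sequence of pairs $(f,\psi)$, with $\psi$ PL and $\psi(0)=0$, such that:*

*(a) for each pair, $N_f(\mu)\le1$ implies that $\mu\notin C$ and $\int\psi\,d(\Phi(\mu)-\mu)>0$;*

*(b) each $\mu\in\mathcal P\setminus C$ has $N_f(\mu)<1$ for some pair.*

PROOF. Enumerate basic open sets $U_1,U_2,\dots$ with union $\mathcal P\setminus C$. Let $K_j$ be the component of $\mathcal P\setminus(U_1\cup\dots\cup U_j)$ that contains $K$. It can be computed by (F1), since all other components miss $K$.

The sets $K_j$ are nested. Following chains of intersecting cells gives a computable polygonal path $\gamma:[1,\infty)\to\mathcal P$ with $\gamma([j,j+1])\subseteq K_j$. Thus $\gamma(t)\notin U_j$ for $t\ge j$.

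Choose uniformly computable functions $e_j:\mathcal P\to[0,1]$ with $\{e_j>0\}=U_j$. Put $e=\sum_j2^{-j}e_j$ and
$$\Phi(\mu)=\gamma(1/e(\mu))\qquad(\mu\notin C).$$
If $j$ is the least index with $\mu\in U_j$, then $1/e(\mu)\ge2^{j-1}\ge j$. Hence $\Phi(\mu)\ne\mu$.

The sets $\{\mu\notin C:\int\psi\,d(\Phi(\mu)-\mu)>0\}$ are uniformly effectively open, and they cover $\mathcal P\setminus C$. By (F1), all pairs satisfying (a) can be enumerated.

Every neighborhood of a point $\mu$ contains a set $\{N_f\le1\}$ with $N_f(\mu)=0$. To obtain one, slightly tighten the inequalities of a basic neighborhood and multiply them by a large constant. This proves (b). ■

**Definition 3** *A two-level problem* **displays** *$C\subseteq\mathcal P$ if $X=[0,\xi]$ with $\xi\ge2$, every equilibrium has $\sigma_1([0,1])=1/2$ and $\sigma_1((1,2))=0$, and*
$$C=\{2\sigma_1|_{[0,1]}:(\sigma_1,\sigma_2)\text{ is an equilibrium}\}.$$

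**Theorem 7** *A set $C\subseteq\mathcal P$ is displayed by a regular two-level problem if and only if it is effectively closed and contains a nonempty connected effectively closed subset. Five decision variables suffice.*

PROOF. On equilibria, restriction to $[0,1]$ agrees with a computable map, obtained from a PL cutoff on $[1,2]$. Necessity follows from Theorem 6 and (F2).

For sufficiency, Lemma 1 reduces the task to building a block game. The construction uses arithmetic gates, together with large side payments that control the masses of blocks. Both devices are borrowed from reductions for finite games (see Chen *et al.* [4]).

*Gates.* Player 1 has blocks $J_0=[0,1]$ and $J_1$, and player 2 has a block $J_2$. Each is a copy of $[0,1]$. Let $\omega,\beta_1,\beta_2$ be the restrictions of the strategies to these blocks, and put $\mu=2\omega$.

For $j\ge1$, let $h_j$ be the tent function of height one on $[2^{-j},2^{1-j}]$. Put
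$$a_j=2^{j+4}\int h_j\,d\beta_1,\qquad b_j=2^{j+4}\int h_j\,d\beta_2.$$

Distribute the indices $j$ computably among the pairs $(f,\psi)$ of Lemma 4.

- Each function $f_i$ of a pair receives an *input index* $j$. Choose a rational $\kappa_j>2\max|f_i|$, and set $\ell_j=\kappa_j^{-1}\int f_i\,d\mu$ and $\psi_j=0$.
- The pair also receives an *output index* $j$. Set $\psi_j=\psi$ and $\ell_j=1-\sum_i\kappa_ia_i$, where the sum runs over its input indices.

Always $\ell_j\le1$. If $a_j=(\ell_j)_+$ for all $j$, then $\ell_j=1-N_f(\mu)$ at each output index.

For positive rationals $\varepsilon_j$, define on $[0,1]$
$$g_0=\sum_j\varepsilon_jb_j\psi_j,\qquad g_1=\sum_j\varepsilon_j(b_j-1)h_j,\qquad g_2=\sum_j\varepsilon_j(\ell_j-a_j)h_j.$$
Each series has the form $\sum_j\varepsilon_j\tau_jG_{\lambda_j}$, where $\lambda_j$ is a finitely supported rational signed measure. The coefficient $\tau_j$ is affine and computable in $(\omega,\beta_1,\beta_2)$, with a known rational bound $|\tau_j|\le\bar\tau_j$.

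Choose the $\varepsilon_j$ computably so that $\varepsilon_j\bar\tau_j\|\lambda_j\|\le2^{-j-1}$ in all three series. Each $g_i$ is then the potential of $\nu_i=\nu_i^+-\nu_i^-$, where
$$\nu_i^-=\sum_j\varepsilon_j\bar\tau_j|\lambda_j|,\qquad\nu_i^+=\nu_i^-+\sum_j\varepsilon_j\tau_j\lambda_j.$$
These measures lie in $\mathcal M$ and depend affinely and computably on the inputs.

Theorem 1 gives systems $\mathcal S_1$ and $\mathcal S_2$, with a common bound $H$, that represent the graphs of
$$(\omega,\beta_1)\mapsto\nu_2^\pm\qquad\text{and}\qquad\beta_2\mapsto(\nu_0^\pm,\nu_1^\pm).$$
From now on the $\nu_i^\pm$ denote unknowns of these systems.

*The game.* Give player $i$ an *auxiliary block* for each unknown of $\mathcal S_i$ other than its inputs. The unknown is read as the restriction of $16H\sigma_i$ to that block. For any inputs, auxiliary mass at most $1/16$ suffices to satisfy $\mathcal S_i$.

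Give the opponent a *test* $(\nu,t)$ for each condition of $\mathcal S_i$ and each $t\in[0,2]$. Integrating over these tests, write
$$\int G_\nu(t)\,d\sigma_{-i}(\nu,t)=B_i+R_i.$$
Here $B_i$ is the part that is linear in the auxiliary mass of player $i$, and $R_i$ comes from inputs and constants.

Each player also has an idle point. Player 2 has three *guard* points $o_+,o_-,o_1$, and player 1 has one guard point $o_2$. Put $\theta=\sigma_2(o_+)-\sigma_2(o_-)$. Against the opponent's mixed strategy, the pure strategies pay their owners as follows.

| Strategy | Payoff |
|---|---|
| idle point | $0$ |
| test $(\nu,t)$ | $-G_\nu(t)$ |
| auxiliary point of player $i$ | its coefficient in $B_i$ |
| $s\in J_0$ | $G_{\nu_0}(s)+M\theta$ |
| $s\in J_i$, for $i=1,2$ | $G_{\nu_i}(s)-M\sigma_{-i}(o_i)$ |
| $o_\pm$ | $\pm M(1/2-\Vert\omega\Vert)$ |
| $o_i$, for $i=1,2$ | $M(\Vert\beta_i\Vert-1/8)$ |

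Let $\Lambda\ge1$ be an integer bounding the absolute values of all terms not involving $M$, and take $M=16\Lambda$. This defines a block game.

Fix an equilibrium. Let $v_i\ge0$ be the payoff of player $i$. Let $m_i$ be that player's total mass on idle, test and auxiliary points.

*Step 1: Mass bounds.* If $\sigma_{-i}(o_i)>1/16$, then $J_i$ pays a negative amount, so $\beta_i=0$. The guard $o_i$ then pays a negative amount although it is used, which is impossible. Hence $\sigma_{-i}(o_i)\le1/16$. The same argument for $J_0$ and $o_-$ gives $\theta\ge-1/16$.

If $\|\omega\|>9/16$, then $o_-$ pays more than $\Lambda$. Player 2 then uses only $o_-$ and $o_1$, so $\theta\le-15/16$, a contradiction. Thus $\|\omega\|\le9/16$.

Player 1 therefore has positive mass outside $J_0\cup\{o_2\}$, which gives $v_1\le\Lambda$. The payoffs of $J_0$ and $o_2$ now imply $\theta\le1/8$ and $\|\beta_2\|\le3/16$.

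If $v_2>0$, at most one of $o_\pm$ is used, and its mass is $|\theta|\le1/8$. Then $m_2\ge10/16$. In all cases, therefore, $v_2\le\Lambda$. The payoff of $o_1$ gives $\|\beta_1\|\le3/16$, and hence $m_1\ge3/16$.

It follows that $m_i>1/16$ whenever $v_i>0$.

*Step 2: Both systems hold.* The idle, test and auxiliary points earn player $i$ a total of
$$m_iv_i=B_i-(B_{-i}+R_{-i}).$$
Consider auxiliary mass at most $1/16$ that solves $\mathcal S_i$ for the present inputs. It would earn at least $-R_i$, and no point pays more than $v_i$. Hence $-R_i\le v_i/16$. Adding over the players gives
$$m_1v_1+m_2v_2=-R_1-R_2\le(v_1+v_2)/16.$$

By Step 1, $v_1=v_2=0$. So no test and no guard pays a positive amount. Both systems hold, $G_{\nu_i}=g_i$ on $[0,1]$, and $\|\omega\|=1/2$.

*Step 3: The gates are exact.* For $i=1,2$, put $\theta_i=M\sigma_{-i}(o_i)\ge0$. Then $g_i\le\theta_i$, with equality $\beta_i$-almost everywhere. The tents have disjoint interiors, so
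$$a_j>0\ \Rightarrow\ b_j\ge1,\qquad b_j>0\ \Rightarrow\ \ell_j\ge a_j.\tag{5}$$
In particular, $a_j\le1$ for all $j$.

Suppose that $\theta_1>0$. Then $\beta_1$ is concentrated on the peaks of the tents, so $\|\beta_1\|=\sum_j2^{-j-4}a_j\le1/16$. The guard $o_1$ would be used at a negative payoff. Thus $\theta_1=0$, and $g_1\le0$ gives $b_j\le1$ for all $j$.

The same argument now gives $\theta_2=0$, so $\ell_j\le a_j$. Together with (5), this proves $a_j=(\ell_j)_+$.

*Step 4: The measure $\mu$ is in $C$.* Suppose that it is not. By Lemma 4(b), some output index has $\ell_j>0$, and hence $b_j>0$. By (5), every output index with $b_j>0$ has $N_f(\mu)\le1$. Lemma 4(a) then gives
$$\int g_0\,d(\Phi(\mu)-\mu)>0.$$
But $\mu$ is concentrated on the maximizers of $g_0$, a contradiction.

*Step 5: Every $\mu\in C$ occurs.* Put $\omega=\mu/2$. Set $a_j=(\ell_j)_+$, first at input indices and then at output indices. Set $b_j=1$ if $a_j>0$, and $b_j=0$ otherwise.

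Realize these numbers by masses at the peaks, so that $\|\beta_i\|\le1/16$. Solve both systems on the auxiliary blocks, and place all remaining mass on the idle points.

By Lemma 4(a), every output index has $\ell_j<0$. Hence $g_0=0$. For $i=1,2$, the function $g_i$ is nonpositive and vanishes $\beta_i$-almost everywhere. Auxiliary points pay zero because no test is played, and tests and guards pay at most zero.

Thus no strategy pays more than zero, and those that are used pay zero. This is an equilibrium. ■

### 6.3 Example three

Every effectively closed set that contains a computable measure is displayed. For instance, a problem in five variables can have exactly two conditional equilibrium strategies, the uniform distribution and the Cantor distribution.

The connectedness condition cannot be omitted. Let $A\subseteq[0,1]$ be a nonempty effectively closed set with no computable point. It contains no interval, so its nonempty connected subsets are single points. By (F3), none of these is effectively closed. The effectively closed set $\{\delta_s:s\in A\}$ is therefore not displayed by any regular problem.

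## 7 Conclusions

This paper has studied regular linear problems with one level of simultaneous randomized decisions and optimistic tie-breaking. With two levels, the conditional equilibrium sets are restricted only by effective closedness and one connectedness condition. From the fourth level on, each level contributes exactly one quantifier over the real numbers. No extreme point search, and no other algorithm, can solve these problems in general. From six levels on, the existence of a solution can depend on the model of set theory.

The constructions are computable but not efficient, and the hierarchy results use ties in an essential way. Unique responses at every level restore computability of the expected decision. Problems with pessimistic tie-breaking, or with randomization at several levels, have not been classified here.

## References

[1] D. Blackwell, D. Freedman, and M. Orkin, *The optimal reward operator in dynamic programming*, Annals of Probability **2** (1974), 926–941.

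[2] V. Brattka, S. Le Roux, J. S. Miller, and A. Pauly, *Connected choice and the Brouwer fixed point theorem*, Journal of Mathematical Logic **19** (2019), arXiv:1206.4809.

[3] M. Carvalho, G. Dragotto, F. Feijoo, A. Lodi, and S. Sankaranarayanan, *When Nash meets Stackelberg*, Management Science **70** (2024), arXiv:1910.06452.

[4] X. Chen, X. Deng, and S.-H. Teng, *Settling the complexity of computing two-player Nash equilibria*, Journal of the ACM **56** (2009), no. 3.

[5] R. S. Datta, *Universality of Nash equilibria*, Mathematics of Operations Research **28** (2003), 424–432.

[6] M. Davis, *Hilbert's tenth problem is unsolvable*, American Mathematical Monthly **80** (1973), 233–269.

[7] S. Galatolo, M. Hoyrup, and C. Rojas, *Dynamics and abstract computability: computing invariant measures*, Discrete and Continuous Dynamical Systems **29** (2011), 193–212.

[8] I. L. Glicksberg, *A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points*, Proceedings of the American Mathematical Society **3** (1952), 170–174.

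[9] I. Glicksberg and O. Gross, *Notes on games over the square*, Contributions to the Theory of Games II, Princeton University Press, 1953, 173–182.

[10] T. Jech, *Set theory*, third edition, Springer, 2003.

[11] R. G. Jeroslow, *The polynomial hierarchy and a simple model for competitive analysis*, Mathematical Programming **32** (1985), 146–164.

[12] T. Kroupa and O. Majer, *Optimal strategic reasoning with McNaughton functions*, International Journal of Approximate Reasoning **55** (2014), 1458–1468.

[13] J. S. Miller, *$\Pi^0_1$ classes in computable analysis and topology*, Ph.D. thesis, Cornell University, 2002.

[14] Y. N. Moschovakis, *Descriptive set theory*, second edition, American Mathematical Society, 2009.

[15] J.-S. Pang and M. Fukushima, *Quasi-variational inequalities, generalized Nash equilibria, and multi-leader-follower games*, Computational Management Science **2** (2005), 21–56.

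[16] A. Pauly, *On the topological aspects of the theory of represented spaces*, Computability **5** (2016), 159–180.

[17] K. Prikry and W. D. Sudderth, *Measurability of the value of a parametrized game*, International Journal of Game Theory **45** (2016), 675–683.

[18] K. Ritzberger, *The theory of normal form games from the differentiable viewpoint*, International Journal of Game Theory **23** (1994), 207–236.

[19] L. S. Shapley, *A note on the Lemke-Howson algorithm*, Mathematical Programming Study **1** (1974), 175–189.

[20] N. Sugishita and M. Carvalho, *Decision problems in multilevel linear programming*, arXiv:2605.04929, 2026.

[21] G. Vigeral and Y. Viossat, *Semi-algebraic sets and equilibria of binary games*, Operations Research Letters **44** (2016), 19–24.

[22] M.-H. Yang and W. F. Bialas, *Nash-Stackelberg equilibrium solutions for linear multidivisional multilevel programming problems*, Technical report, University at Buffalo, 2007.
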